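# A CONVERSE TO THE ARG MIN THEOREM FOR RANDOM LOWER SEMICONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $Z_n$ be random lower semicontinuous functions with finite infima on a Polish space $X$. We prove that asymptotic minimizers of $Z_n+g$ converge in distribution for a dense set of bounded continuous $g$ if and only if $Z_n-\inf Z_n$ converges narrowly in distribution. They are tight for every $g$ if and only if $Z_n-\inf Z_n$ is equicoercive in probability, and narrow convergence then reduces to epiconvergence. If a proposed limit has dense effective domain, it suffices to check, for a dense set of $g$, the mean of one nonconstant bounded continuous function of the minimizer. The same proof shows that probability measures on $X$ satisfy a large deviation principle if and only if a dense family of their exponential tilts converge weakly. If $X$ is infinite and locally compact, epiconvergence in distribution is the weakest topology on laws for which arg min has closed graph and $f\to f\vee g$, $f\to f\wedge g$ and $f\to f+g$ act continuously. Addition cannot be omitted.

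*2020 Mathematics Subject Classification.* Primary 49J45, 60B10; Secondary 54C60, 60F10.

*Key words and phrases.* arg min multifunction, epiconvergence in distribution, equicoercivity, generic well-posedness, large deviations.

**1. Introduction.** Throughout, $X$ is a Polish space, $d\le 1$ is a complete compatible metric, and $(x_j)$ is a dense sequence. We write $L(X)$ for the extended real valued lower semicontinuous functions on $X$, and $C_b$ for the bounded continuous real functions with the supremum norm. A sequence $(f_n)$ in $L(X)$ *epiconverges* to $f$ if $\liminf f_n(y_n)\ge f(x)$ whenever $y_n\to x$, and $\limsup\,\inf_U f_n\le\inf_U f$ for each open $U$.

We give $L(X)$ the $\sigma$-algebra generated by the maps $f\to\inf_U f$, $U$ open. A *random objective* is a random element $Z$ of $L(X)$ with finite infimum. It is *normalized* if $\inf Z=0$. Minimizers do not detect additive constants, so we put
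$$\bar Z=Z-\inf Z,\qquad V_Z(g)=\inf(\bar Z+g)\quad(g\in C_b).$$
Each $V_Z(g)$ is measurable, because $\inf(Z+g)=\inf_{q\in\mathbb Q}\,(q+\inf_{\{g<q\}}Z)$. Random points $\xi_n^g$ are *asymptotic minimizers* of $Z_n+g$ if
$$(Z_n+g)(\xi_n^g)-\inf(Z_n+g)\to0\quad\text{in probability}.$$
They always exist, since the epigraph of a random objective has a dense sequence of measurable selections [17].

**DEFINITION.** Let $Z_n$ be random objectives. The sequence $(\bar Z_n)$ *converges narrowly in distribution* to a normalized random objective $Z$ if the finite dimensional distributions of $(V_{Z_n}(g))_{g\in C_b}$ converge to those of $(V_Z(g))_{g\in C_b}$. It is *equicoercive in probability* if for all $t,\delta,\varepsilon>0$ there is a finite set $F\subset X$ with
$$\limsup_n\ \Pr\{\bar Z_n(x)<t\text{ for some }x\text{ with }d(x,F)>\delta\}<\varepsilon .$$

For nonrandom functions, the first notion corresponds to the narrow convergence of sup measures of O'Brien and Vervaat [19]. We shall see that it yields copies of the $\bar Z_n$ which epiconverge almost surely, and that for equicoercive sequences it is equivalent to the existence of such copies. When $X$ is locally compact, their existence is the usual epiconvergence in distribution [10, 20].

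The basic theorem of variational convergence says that epiconvergence and equicoercivity force minimizers to converge, provided the limit problem has a unique solution [1, 8]. Its distributional form, the arg min theorem, is a standard route to limit laws in statistics and stochastic programming [16, 20, 23]; see [7, 10] for recent versions. These results all pass from objectives to minimizers. Their hypotheses of convergence and coercivity survive the addition of any $g\in C_b$.

Beer and Kenderov [2] asked to what extent the stability of minimizers dictates epiconvergence. For a locally compact Hausdorff space with at least two points, they characterized the epi-topology as the weakest one under which arg min has closed graph and the lattice operations with continuous functions are continuous. We take up this question without local compactness, and for random functions. Two difficulties arise. The law of a minimizer is only a measure on $X$, and says nothing evident about how the minimizers of different problems depend on each other. Moreover, no limit function is given, and one has to be constructed.

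Our main result, Theorem 2, shows that the map $g\to\operatorname{law}(\arg\min(Z+g))$ obeys an analogue of Lévy's continuity theorem:

*Asymptotic minimizers of $Z_n+g$ converge in distribution for a dense set of $g\in C_b$ if and only if $(\bar Z_n)$ converges narrowly in distribution. In that case they converge jointly, for all $g$ in a dense $G_\delta$.*

No convexity, coercivity or uniqueness of minimizers is assumed. Theorem 3 shows that tightness of the minimizers for every $g$ is equivalent to equicoercivity in probability. So both hypotheses of the arg min theorem are necessary, up to additive constants, once its conclusion is required to withstand bounded continuous perturbations. Theorem 4 shows that, when the proposed limit has dense effective domain, one need only check the mean of a single statistic of the minimizers. Theorem 5 characterizes the large deviation principle by the weak convergence of exponential tilts. We begin with Theorem 1, the counterpart for laws of the theorem of Beer and Kenderov.

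The closest earlier converses known to us are the following. For nonrandom convex functions on a reflexive space, Attouch's theorem recovers Mosco convergence, up to constants, from convergence of subdifferentials [1]. For finite $X$, the theory of additive random utility identifies choice probabilities with the gradient of the expected optimal value and recovers the law of utility differences from them [12, 22]. In that setting, Fosgerau and Ranjan [13] obtained identification from a single choice probability. Bryc [4] derived the large deviation principle from convergence of Laplace integrals under exponential tightness, and Comman [6] replaced exponential tightness by other conditions on the limiting functional. Borrowed techniques are credited where they are used.

**2. Results.** Let $M(S)$ denote the Borel probability measures on a metrizable space $S$; $M(X)$ always carries the weak topology. Suppose first that $X$ is locally compact. With the epi-topology, $L(X)$ is compact and metrizable [1]. Its Borel sets are generated by the $\pi$-system of sets $\{f:\operatorname{epi}f\cap H=\emptyset\}$, where $H\subset X\times\mathbb R$ is compact [17].

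For $P\in M(L(X))$, let $\operatorname{Argmin}P$ be the set of all $\mu\in M(X)$ such that some coupling of $P$ and $\mu$ is concentrated on $\{(f,x):x\in\arg\min f\}$. An operator $T$ on $L(X)$ acts on laws by taking images, written $TP$.

**THEOREM 1.** *Let $X$ be an infinite locally compact Polish space. The topology of weak convergence is the weakest topology on $M(L(X))$ for which $\operatorname{Argmin}$ has closed graph and the operators $f\to f\vee g$, $f\to f\wedge g$ and $f\to f+g$ act continuously for each $g\in C_b$.*

PROOF. By [2, Theorem 1 and Lemmas A, B], arg min has closed graph in $L(X)\times X$ and the two lattice operators are epi-continuous. So is $f\to f+g$, which is induced by a homeomorphism of $X\times\mathbb R$. Hence all three act weakly continuously. Suppose $P_n\to P$, $\mu_n\to\mu$ and $\mu_n\in\operatorname{Argmin}P_n$. The corresponding couplings are tight, and any cluster point shows that $\mu\in\operatorname{Argmin}P$.

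Now let $\tau$ have the stated properties, and let $P_\lambda\to P$ in $\tau$. Since $M(L(X))$ is weakly compact, it suffices to assume that also $P_\lambda\to Q$ weakly and to prove $P=Q$.

Fix $u\in C_b$, a compact set $K\ne X$, a point $w\notin K$, and a relatively compact open $U\supset K$ with $w\notin\overline U$. Choose a continuous $a:X\to[-1,1]$ equal to $-1$ on $K$ and to $1$ off $U$. Set
$$Tf=((f-u)\vee a)\wedge d(\cdot,w).$$
Off $U$ we have $Tf=d(\cdot,w)$. So $\arg\min Tf$ is a nonempty subset of the compact set $\overline U\cup\{w\}$. It equals $\{w\}$ if $f>u$ on $\overline U$, and it omits $w$ if $f<u$ somewhere on $K$.

Measurable selection provides $\mu_\lambda\in\operatorname{Argmin}TP_\lambda$, and a subnet converges to some $\mu\in M(X)$. The graph is closed for both topologies, so $\mu\in\operatorname{Argmin}TP\cap\operatorname{Argmin}TQ$. Therefore
$$P\{f>u\text{ on }\overline U\}\le\mu(\{w\})\le Q\{f\ge u\text{ on }K\}.$$
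Apply this to $u+1/j$ and to sets $\overline U_j$ decreasing to $K$. By lower semicontinuity and compactness, $P\{f>u\text{ on }K\}\le Q\{f>u\text{ on }K\}$. By symmetry, equality holds.

If $X$ is compact, equality also holds for $K=X$. Indeed, $X$ contains disjoint nonempty open sets $G_1,G_2,\dots$, and the characteristic functions of the events $\{f>u\text{ on }X\setminus G_j\}$ converge pointwise to that of $\{f>u\text{ on }X\}$.

Finally, let $H\subset X\times\mathbb R$ be compact, with projection $K$. Choose $u_j\in C_b$ decreasing on $K$ to the upper semicontinuous function $x\to\max\{t:(x,t)\in H\}$. The events $\{f>u_j\text{ on }K\}$ increase to $\{\operatorname{epi}f\cap H=\emptyset\}$. Hence $P=Q$. ∎

The lattice operators, which suffice in [2], do not suffice for laws.

EXAMPLE 1. Fix $p\ne q$ in $X$. For $a\in\{0,1\}$ and $b\in\{2,3\}$, let $f_{ab}$ equal $a$ at $p$, $b$ at $q$, and $\infty$ elsewhere. Let $P$ be uniform on $\{f_{02},f_{13}\}$ and $Q$ uniform on $\{f_{03},f_{12}\}$.

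If $T$ is a composition of lattice operators, possibly the identity, then $\{Tf\le t\}$ depends only on $t$ and $\{f\le t\}$. In particular $\{Tf_{ab}\le1\}$ is the same for all four functions. If this set is nonempty, $\arg\min Tf_{ab}$ depends only on $a$. Otherwise it depends only on $b$. Thus $\operatorname{Argmin}TP=\operatorname{Argmin}TQ$ for every such $T$.

Call two laws equivalent when they are related in this way, and declare all unions of equivalence classes open. For this topology the lattice operators act continuously and $\operatorname{Argmin}$ has closed graph. But it does not separate $P$ from $Q$.

The next two examples concern the hypothesis of the main result. Convex perturbations are not enough, even for convex objectives. Nor can minimal values take the place of minimizers.

EXAMPLE 2. On $[-1,1]$, let $Z(x)=A(x^+)^2+B(x^-)^2$ with random $A,B>0$, and let $g$ be convex and continuous. If $g'_+(0)\le0$, the minimizer of $Z+g$ lies in $[0,1]$ and depends only on $A$. Otherwise it lies in $[-1,0]$ and depends only on $B$. Its law therefore reveals nothing about the dependence between $A$ and $B$.

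EXAMPLE 3. On $X=\mathbb N$, let $f_n$ be $0$ on $\{n,n+1,\dots\}$ and $\infty$ elsewhere. Then $\inf(f_n+g)\to\liminf_j g(j)$ for every $g\in C_b$. This limit is unaffected by changing $g$ at one point, so it is not of the form $\inf(f+g)$.

From now on $X$ is an arbitrary Polish space. We first show that one nonrandom perturbation can make almost all realizations of a random problem well-posed. Let $W(Z)$ be the set of $g\in C_b$ such that, almost surely, every minimizing sequence of $Z+g$ converges. For $g\in W(Z)$, the function $Z+g$ almost surely has a unique minimizer $\xi^g$. It is measurable, being a limit of measurable approximate minimizers. The category argument below follows the proofs for a single nonrandom function in [5, 9].

**LEMMA A.** *For each random objective $Z$, the set $W(Z)$ is a dense $G_\delta$ in $C_b$. If $g\in W(Z)$ and $h\in C_b$, then almost surely*
$$\lim_{t\to0}\frac{V_Z(g+th)-V_Z(g)}{t}=h(\xi^g).\tag{1}$$

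PROOF. Put $S(g,\delta)=\{x:(Z+g)(x)<\inf(Z+g)+\delta\}$. The event that this set meets a given open set is measurable, so its diameter is measurable. Let
$$O_\varepsilon=\{g\in C_b:\ \Pr\{\operatorname{diam}S(g,\delta)>\varepsilon\}<\varepsilon\text{ for some }\delta>0\}.$$
By completeness of $d$, we have $W(Z)=\bigcap_kO_{1/k}$. Each $O_\varepsilon$ is open, because $\|g'-g\|<\delta/4$ implies $S(g',\delta/2)\subset S(g,\delta)$. By Baire's theorem it remains to show that $O_\varepsilon$ is dense.

Fix $g$ and $\eta>0$. Choose continuous $\varphi_i:X\to[0,1]$ equal to $1$ on the ball $B(x_i,\varepsilon/4)$ and to $0$ off $B(x_i,\varepsilon/2)$. For $N$ large, the event $A$ that $S(g,\eta)$ meets $\bigcup_{i\le N}B(x_i,\varepsilon/4)$ has probability greater than $1-\varepsilon$. Put
$$m=\inf(Z+g),\qquad m_i(s)=\inf(Z+g-s\varphi_i)\quad(s\ge0).$$
Each $m_i$ is concave and nonincreasing with $m_i(0)=m$. Hence it takes each value below $m$ at most once. By Fubini's theorem there are nonrandom $s_1,\dots,s_N\in(\eta,2\eta)$ such that, almost surely, no $i\ne j$ satisfy $m_i(s_i)=m_j(s_j)<m$.

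Let $g'=\min_{i\le N}(g-s_i\varphi_i)$, so that $\|g'-g\|\le2\eta$. On $A$ we have $\inf(Z+g')=\min_i m_i(s_i)<m$, and almost surely this minimum occurs at a single index $i$. Suppose $\delta$ is smaller than $m-m_i(s_i)$ and than every $m_j(s_j)-m_i(s_i)$ with $j\neq i$. Then each $x\in S(g',\delta)$ satisfies $(Z+g-s_i\varphi_i)(x)<m$, and so $\varphi_i(x)>0$. Thus $\operatorname{diam}S(g',\delta)\le\varepsilon$ for all small $\delta$, almost surely on $A$. It follows that $g'\in O_\varepsilon$.

To prove (1), let $t>0$ and let $y_t$ minimize $Z+g+th$ to within $t^2$. The quotient lies between $h(y_t)-t$ and $h(\xi^g)$. As $t\downarrow0$ the points $y_t$ are minimizing for $Z+g$, so they tend to $\xi^g$. For $t\uparrow0$, replace $h$ by $-h$. ∎

Only two properties of minimizers enter the main argument. A *scheme* consists of random variables $V_n(g)$ and random points $\xi_n^g$ of $X$, for $n\in\mathbb N$ and $g\in C_b$, defined on a common probability space for each $n$, such that for all $g,k\in C_b$:

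(S1) $V_n(0)=0$ and $V_n(k)-V_n(g)\le\sup(k-g)$;

(S2) $[V_n(k)-V_n(g)-(k-g)(\xi_n^g)]^+\to0$ in probability.

Random objectives $Z_n$, with $V_n=V_{Z_n}$ and any choice of asymptotic minimizers, form a scheme, because $V_n(k)\le(\bar Z_n+k)(\xi_n^g)$.

Call $(V(g))_{g\in C_b}$ a *value process* if for each $g$ and $k$, almost surely,
$$V(0)=0,\qquad V(k)-V(g)\le\sup(k-g),\qquad V(g\wedge k)=V(g)\wedge V(k).\tag{2}$$
Then $V(g+c)=V(g)+c$ almost surely for each constant $c$, and the *mean* $\Phi(g)=EV(g)$ is monotone and $1$-Lipschitz. Each $V_Z$ is a value process.

In a scheme, $|V_n(g)|\le\|g\|$. So the finite dimensional distributions of $V_n$ converge along every free ultrafilter on $\mathbb N$, and Kolmogorov's theorem gives a process $V$ with the limiting distributions. We call it a *limit process*.

Every limit process is a value process. To see the last identity in (2), note that one of $g-g\wedge k$ and $k-g\wedge k$ vanishes at $\xi_n^{g\wedge k}$. By (S1) and (S2), $V_n(g)\wedge V_n(k)-V_n(g\wedge k)\to0$ in probability.

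If the law of $\xi_n^g$ converges to $\mu_g\in M(X)$ along the same ultrafilter, then taking expectations in (S2) gives
$$\Phi(k)\le\Phi(g)+\int(k-g)\,d\mu_g\qquad\text{for all }k\in C_b.\tag{3}$$

Part (a) of the next lemma collects standard facts about Lipschitz envelopes. Part (b) uses a device familiar from discrete choice and extreme value theory [11, 12, 18].

**LEMMA B.** (a) *On $N(X)=\{f\in L(X):\inf f=0\}$, the countably many maps $f\to V_f(m\,d(\cdot,x_j))$, $j,m\in\mathbb N$, separate points and generate the $\sigma$-algebra. If their values at $f_n\in N(X)$ converge to their values at $f\in N(X)$, then $(f_n)$ epiconverges to $f$.*

(b) *The mean of a value process determines its finite dimensional distributions.*

PROOF. (a) The functions $e_mf(x)=V_f(m\,d(\cdot,x))$ are $m$-Lipschitz and increase to $f$, so the maps separate points. For open $U\ne X$, put $U_i=\{x:d(x,X\setminus U)>1/i\}$. Then
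$$\min\{\inf\nolimits_Uf,\ m/i\}\le\inf\{e_mf(x_j):x_j\in U_i\}\le\inf\nolimits_{U_i}f .$$
Hence $\inf_Uf=\inf_i\sup_m\inf\{e_mf(x_j):x_j\in U_i\}$, so the maps generate the $\sigma$-algebra.

Under the convergence hypothesis, $e_mf_n(y_n)\to e_mf(x)$ whenever $y_n\to x$. This gives $\liminf f_n(y_n)\ge f(x)$. If $x\in U$ and $f(x)<\infty$, then for large $m$,
$$\min\{\inf\nolimits_Uf_n,\ f(x)+1\}\le e_mf_n(x)\to e_mf(x)\le f(x).$$
So $\limsup\,\inf_Uf_n\le\inf_Uf$.

(b) Given $g_1,\dots,g_r\in C_b$ and reals $t_1,\dots,t_r$, put $k=\min_i(g_i-t_i)$ and $Y=\min_i(V(g_i)-t_i)$. By (2), $\Phi(k\wedge s)=E(Y\wedge s)$ for each real $s$. The right derivative at $s=0$ is $\Pr\{V(g_i)>t_i\text{ for all }i\}$. ∎

The following is the usual recovery of a concave function from its supergradients, carried out in one direction and from a dense set.

**LEMMA C.** *Let $\Phi$ and $\Phi'$ be means of value processes, and let $h\in C_b$. Suppose that for each $g$ in a dense set $D\subset C_b$ there is a number $e(g)$ with*
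$$\Phi(g+th)\le\Phi(g)+te(g)\quad\text{and}\quad\Phi'(g+th)\le\Phi'(g)+te(g)\qquad(t\in\mathbb R).$$
*Then $\Psi=\Phi-\Phi'$ satisfies $\Psi(g+th)=\Psi(g)$ for all $g\in C_b$ and $t\in\mathbb R$.*

PROOF. The Lipschitz property gives $|e|\le\|h\|$. Fix $g$, $t$ and $N$. Put $s=t/N$ and $u_i=g+ish$, and choose $g_i\in D$ with $\|g_i-u_i\|\le N^{-2}$. The hypothesis at $g_i$ and $g_{i+1}$ gives
$$se(g_{i+1})-2N^{-2}\le\Phi(u_{i+1})-\Phi(u_i)\le se(g_i)+2N^{-2},$$
and likewise for $\Phi'$. Therefore
$$|\Psi(u_{i+1})-\Psi(u_i)|\le s\,(e(g_i)-e(g_{i+1}))+4N^{-2}.$$
Summing over $0\le i<N$, we get $|\Psi(g+th)-\Psi(g)|\le(2|t|\,\|h\|+4)/N$. Let $N\to\infty$. ∎

We can now construct the limit function. Example 3 shows that a value process need not come from an objective. In the nonrandom case, Bell and Bryc [3] obtained a representation from a hypothesis of tightness type. We use instead the countable additivity of the measures in (3) and the completeness of $d$.

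**LEMMA D.** *Let $V$ be a value process with mean $\Phi$. Suppose that for each $g$ in a dense set $D\subset C_b$, some $\mu_g\in M(X)$ satisfies (3). Then there is a normalized random objective $Z$ such that, for each $g\in C_b$, $V(g)=V_Z(g)$ almost surely.*

PROOF. By a *cone of slope $m$* we mean one of the countably many functions $q+m\,d(\cdot,x_j)$, with $q\in\mathbb Q$ and $j,m\in\mathbb N$.

Fix $u\in C_b$ and $M\in\mathbb N$. We claim that $u$ is the pointwise infimum of the cones $a\ge u$ of slope at least $M$. Given $x$ and $\varepsilon>0$, continuity and boundedness give $m\ge M$ with $u\le u(x)+\varepsilon+m\,d(\cdot,x)$. Choose $x_j$ with $m\,d(x,x_j)<\varepsilon$ and a rational $q\in(u(x)+2\varepsilon,\,u(x)+3\varepsilon)$. The resulting cone satisfies $a\ge u$ and $a(x)<u(x)+4\varepsilon$.

Enumerate these cones, and let $u_l$ be the minimum of the first $l$. Then $u_l\downarrow u$. For $g\in D$, (3) and dominated convergence give
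$$\lim_l\Phi(u_l)\le\Phi(g)+\int(u-g)\,d\mu_g\le\Phi(u)+2\|u-g\|.$$
Since $D$ is dense, $\Phi(u_l)\downarrow\Phi(u)$. In view of (2), almost surely
$$V(u)=\inf\{V(a):a\ge u\text{ is a cone of slope at least }M\}.\tag{4}$$

Define a lower semicontinuous function by
$$Z(x)=\sup\{V(a)-a(x):a\text{ is a cone}\}.$$
Fix $g\in C_b$. Discard a null set so that (2) and (4) hold for $0$, $g$, all cones and all $M$. For each cone $a\ge g$ and each $x$ we have $V(g)\le V(a)\le Z(x)+a(x)$. Hence $V(g)\le\inf(Z+g)$.

For the reverse inequality, let $\varepsilon>0$. Repeated use of (4) yields cones $g\le a_1\le a_2\le\cdots$, say $a_i=q_i+m_i\,d(\cdot,y_i)$, with $m_i\ge i$ and $V(a_i)<V(g)+\varepsilon$. Then
$$g(y_i)\le q_i\le V(a_i)<V(g)+\varepsilon .$$
For $l>i$, the inequality $a_i(y_l)\le a_l(y_l)$ gives
$$m_i\,d(y_l,y_i)\le q_l-q_i\le2\|g\|+\varepsilon .$$
So $(y_i)$ is Cauchy and has a limit $x$. Let $a$ be any cone. Once $m_i$ exceeds its slope, we have $a\le a_i-q_i+a(y_i)$, and therefore
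$$V(a)-a(y_i)\le V(a_i)-q_i<V(g)+\varepsilon-g(y_i).$$
Let $i\to\infty$ and take the supremum over $a$. We obtain $Z(x)+g(x)\le V(g)+\varepsilon$. Thus $\inf(Z+g)=V(g)$ almost surely.

Off one null set, this identity holds for $g=0$ and for all $g=m\,d(\cdot,x_j)$. Redefine $Z$ to be $0$ on that set. Then $Z$ is normalized, and it is measurable by Lemma B(a). ∎

The last lemma concerns tightness. It rests on the following inequality of Simons [21]. Let $(F_m)$ be a uniformly bounded sequence of real functions on a set $B$. Suppose $\sum\lambda_mF_m$ attains its supremum on $B$ whenever $\lambda_m\ge0$ and $\sum\lambda_m=1$. Then
$$\inf\{\sup\nolimits_BF:\ F\in\operatorname{conv}\{F_m\}\}\le\sup\nolimits_B\,\limsup_mF_m .$$
That attainment forces monotone continuity is a principle known for risk measures on $L^\infty$ [15], where it is derived from James's theorem [14].

**LEMMA E.** *Suppose that in a scheme the sequence $(\xi_n^g)_n$ is tight for every $g\in C_b$. If $\psi_m\in C_b$ and $\psi_m\downarrow0$ pointwise, then $\lim_m\liminf_nEV_n(-\psi_m)=0$.*

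PROOF. The numbers $EV_n(-\psi_m)$ are nonpositive and nondecreasing in $m$. If the conclusion fails, there are $\eta>0$ and $n_1<n_2<\cdots$ with $EV_{n_m}(-\psi_l)\le-\eta$ for all $l\le m$. Take a free ultrafilter containing $\{n_m:m\in\mathbb N\}$, and let $\Phi$ be the mean of the corresponding limit process. Then $\Phi(-\psi_l)\le-\eta$ for all $l$. By Prokhorov's theorem, every $g\in C_b$ has a measure $\mu_g$ satisfying (3).

Let $B$ be the set of all functions $-\sum\lambda_m\psi_m$ with $\lambda_m\ge0$ and $\sum\lambda_m=1$. Define uniformly bounded functions on $B$ by
$$F_m(g)=-\Phi(g)+\int(g+\psi_m)\,d\mu_g .$$
If $k=-\sum\lambda_m\psi_m$, then (3) gives $\sum\lambda_mF_m(g)\le-\Phi(k)$, with equality at $g=k$. So Simons's inequality applies. If $\lambda_m=0$ for $m>l$, then $k\le-\psi_l$, and the supremum $-\Phi(k)$ is at least $\eta$. On the other hand, (3) with $k=0$ gives
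$$\lim_mF_m(g)=-\Phi(g)+\int g\,d\mu_g\le0 .$$
Hence $\eta\le0$, a contradiction. ∎

We come to the main result. For the scheme formed by random objectives $Z_n$ and their asymptotic minimizers, condition (iii) says that $\bar Z_n$ converges narrowly in distribution to $Z$.

**THEOREM 2.** *For a scheme $(V_n,\xi_n)$ on a Polish space, the following are equivalent:*

(i) *for each $g$ in some dense subset of $C_b$, the sequence $(\xi_n^g)$ converges in distribution;*

(ii) *for all $g_1,\dots,g_r$ in some dense $G_\delta$ subset of $C_b$, the sequence $(\xi_n^{g_1},\dots,\xi_n^{g_r})$ converges in distribution;*

(iii) *the finite dimensional distributions of $V_n$ converge to those of $V_Z$, for some normalized random objective $Z$.*

*In this case the law of $Z$ is unique, and (ii) holds on $W(Z)$ with limit $(\xi^{g_1},\dots,\xi^{g_r})$, where $\xi^g$ is the minimizer of $Z+g$.*

PROOF. (ii) → (i) is trivial.

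(i) → (iii). For $g$ in the dense set, let $\mu_g$ be the limit law of $\xi_n^g$. The mean of every limit process satisfies (3) with these same measures. Given two such means and any $h\in C_b$, apply Lemma C with $e(g)=\int h\,d\mu_g$. It gives $\Psi(h)=\Psi(0)=0$. By Lemma B(b), all limit processes have the same finite dimensional distributions, so those of $V_n$ converge. Lemma D represents the limit as $V_Z$. The law of $Z$ is unique by Lemma B(a).

(iii) → (ii). By Lemma A, $W(Z)$ is a dense $G_\delta$. Take $g_1,\dots,g_r\in W(Z)$, nonnegative $h_1,\dots,h_r\in C_b$, and $t>0$. By (S2), up to errors which tend to $0$ in probability,
$$\frac{V_n(g_i+th_i)-V_n(g_i)}t\ \le\ h_i(\xi_n^{g_i})\ \le\ \frac{V_n(g_i)-V_n(g_i-th_i)}t .$$
By (S1), all three terms lie in $[0,\|h_i\|]$. Multiply over $i$ and take expectations. Let $n\to\infty$ using (iii), and then let $t\downarrow0$ using (1). The result is
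$$E\prod_ih_i(\xi_n^{g_i})\to E\prod_ih_i(\xi^{g_i}).$$
The case $r=1$ shows that each coordinate converges in distribution, so the joint laws are tight. The general case identifies their only cluster point. ∎

Apply the theorem to the sequence $Z,Z',Z,Z',\dots$ of random objectives. It shows that if $Z+g$ and $Z'+g$ have minimizers with the same law for a dense set of $g$, then $\bar Z$ and $\bar Z'$ have the same law.

The conditions of Theorem 2 do not imply equicoercivity, as $Z_n\equiv0$ on a noncompact space shows. Equicoercivity is exactly what is gained by requiring tightness for every $g$.

**THEOREM 3.** *Let $Z_n$ be random objectives on a Polish space, and for each $g\in C_b$ let $\xi_n^g$ be asymptotic minimizers of $Z_n+g$.*

(a) *The sequence $(\xi_n^g)_n$ is tight for every $g\in C_b$ if and only if $(\bar Z_n)$ is equicoercive in probability.*

(b) *Suppose these conditions hold. Then $(\xi_n^g)$ converges in distribution for a dense set of $g$ if and only if there are copies of the $\bar Z_n$, on one probability space, which epiconverge almost surely to a random element of $L(X)$.*

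PROOF. (a) Assume tightness, and fix $t,\delta>0$. Put $X_m=\{x_1,\dots,x_m\}$ and
$$\psi_m=(2t/\delta)\,d(\cdot,X_m).\tag{5}$$
Always $V_{Z_n}(-\psi_m)\le0$. If $\bar Z_n(x)<t$ for some $x$ with $d(x,X_m)>\delta$, then $V_{Z_n}(-\psi_m)<-t$. This event therefore has probability at most $-EV_{Z_n}(-\psi_m)/t$, and Lemma E gives equicoercivity.

Conversely, $\bar Z_n(\xi_n^g)<2\|g\|+1$ with probability tending to $1$. Given $\delta$ and $\varepsilon$, equicoercivity provides a finite $F$ with $\Pr\{d(\xi_n^g,F)>\delta\}<\varepsilon$ for large $n$. After enlarging $F$, this holds for all $n$. Since $d$ is complete, $(\xi_n^g)$ is tight.

(b) Suppose the minimizers converge for a dense set of $g$, and take $Z$ from Theorem 2. Give $N(X)$ the separable metrizable topology induced by the maps of Lemma B(a). Then $\bar Z_n\to Z$ in distribution in this space. Skorokhod's representation theorem provides copies which converge almost surely, and these epiconverge by Lemma B(a). This half does not use equicoercivity.

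The other half is the classical argument. Let copies $Z_n'$ epiconverge almost surely to $Z$, and fix $g\in C_b$. Then $Z_n'+g$ epiconverges to $Z+g$. For each compact $K$ we thus have, almost surely [8, Chapters 6 and 7],
$$\limsup_n\,\inf(Z_n'+g)\le\inf(Z+g)\le\liminf_n\,\inf\nolimits_K(Z_n'+g).$$
By (a), asymptotic minimizers of $Z_n'+g$ are tight. On the event that they lie in $K$, the infima of $Z_n'+g$ over $K$ and over $X$ differ by an amount tending to $0$ in probability. Hence $\inf(Z_n'+g)\to\inf(Z+g)$ in probability. Taking $g=0$ shows that $\inf Z=0$ almost surely. So condition (iii) of Theorem 2 holds. ∎

When a candidate limit is given, far less than the law of the minimizer is needed. On a cube in $\mathbb R^p$ with a finite valued candidate, for instance, the mean of the first coordinate is enough.

**THEOREM 4.** *Let $(V_n,\xi_n)$ be a scheme on a Polish space $X$, and let $Z$ be a normalized random objective such that $\{Z<\infty\}$ is almost surely dense in $X$. Fix one nonconstant $h\in C_b$. If*
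$$Eh(\xi_n^g)\to Eh(\xi^g)$$
*for each $g$ in a dense subset of $W(Z)$, then the conditions of Theorem 2 hold with limit $Z$.*

PROOF. We may assume $\inf h=0$ and $\sup h=1$. Let $\Phi=EV_Z$, let $\Phi'$ be the mean of any limit process, and put $\Psi=\Phi-\Phi'$. By Lemma B(b) it suffices to show $\Psi=0$. By (S2) and the minimality of $\xi^g$, Lemma C applies with $e(g)=Eh(\xi^g)$. Thus $\Psi$ is invariant under the addition of multiples of $h$.

We claim that $\Psi(g')=\Psi(g)$ whenever $g'=g$ on $\{h<1/3\}$. With $M=3\|g'-g\|$ we have $|g'-g|\le Mh$. So $\Phi(g+th)$ and $\Phi(g'+th)$ both lie in an interval of length
$$\omega(t)=\Phi(g+(t+M)h)-\Phi(g+(t-M)h).$$
The same is true for $\Phi'$, and by the invariance of $\Psi$ the length is again $\omega(t)$. Hence
$$|\Psi(g')-\Psi(g)|=|\Psi(g'+th)-\Psi(g+th)|\le2\omega(t).$$
The function $t\to V_Z(g+th)$ is concave, nondecreasing and $1$-Lipschitz. It is bounded above by $Z(x)+g(x)+th(x)$ for every $x$. Its slope at $+\infty$ is therefore at most $\inf\{h(x):Z(x)<\infty\}$, which is almost surely $0$. By dominated convergence $\omega(t)\to0$ as $t\to\infty$, and the claim follows.

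The hypothesis also holds for $1-h$. So $\Psi(g')=\Psi(g)$ whenever $g'=g$ on $\{h>2/3\}$. Choose a continuous $\theta$ on $[0,1]$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. For every $g\in C_b$,
$$\Psi(g)=\Psi((\theta\circ h)\,g)=\Psi(0)=0.\qquad∎$$

Schemes also arise from Gibbs measures. Let $\nu_n\in M(X)$ and $0<\beta_n\to\infty$. The sequence $(\nu_n)$ satisfies the *large deviation principle* with lower semicontinuous rate function $I:X\to[0,\infty]$ if, for $U$ open and $F$ closed,
$$\liminf\beta_n^{-1}\log\nu_n(U)\ge-\inf\nolimits_UI,\qquad\limsup\beta_n^{-1}\log\nu_n(F)\le-\inf\nolimits_FI .$$
We do not require $I$ to have compact sublevel sets. The sequence is *exponentially tight* if for each $t>0$ some compact $K$ has $\limsup\beta_n^{-1}\log\nu_n(X\setminus K)\le-t$. Let $\nu_n^g$ be the probability measure proportional to $e^{-\beta_ng}\nu_n$.

**THEOREM 5.** *On a Polish space, $(\nu_n)$ satisfies the large deviation principle with some lower semicontinuous rate function if and only if $(\nu_n^g)$ converges in $M(X)$ for a dense set of $g\in C_b$. It is exponentially tight if and only if $(\nu_n^g)_n$ is tight for every $g\in C_b$.*

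PROOF. Put $V_n(g)=-\beta_n^{-1}\log\int e^{-\beta_ng}\,d\nu_n$, and let $\xi_n^g$ have law $\nu_n^g$. Condition (S1) is clear. Condition (S2) follows from Markov's inequality, since
$$E\exp\big(\beta_n[V_n(k)-V_n(g)-(k-g)(\xi_n^g)]\big)=1 .$$
The $V_n$ are nonrandom, so by Lemma B(a) any limit $Z$ in Theorem 2 is almost surely a fixed function. Thus the tilts converge for a dense set of $g$ if and only if, for some $I\in N(X)$,
$$V_n(g)\to\inf(I+g)\qquad\text{for all }g\in C_b.\tag{6}$$

We recall why (6) is equivalent to the large deviation principle without any compactness. Assume the principle; it forces $\inf I=0$. Apply its upper bound to the finitely many nonempty sets $\{j\varepsilon\le g\le(j+1)\varepsilon\}$, $j\in\mathbb Z$, and its lower bound to the sets $\{g<g(x)+\varepsilon\}$. Letting $\varepsilon\to0$ gives (6).

Conversely, assume (6). If $F$ is closed and $0<t<\inf_FI$, choose a continuous $g:X\to[0,t]$ equal to $0$ on $F$ and to $t$ on $\{I\le t\}$. Then $\nu_n(F)\le e^{-\beta_nV_n(g)}$ and $\lim V_n(g)\ge t$, which gives the upper bound. If $U$ is open, $x\in U$ and $I(x)<t$, choose a continuous $g:X\to[0,t]$ with $g(x)=0$ and $g=t$ off $U$. Then $e^{-\beta_nV_n(g)}\le\nu_n(U)+e^{-\beta_nt}$ and $\lim V_n(g)\le I(x)$, which gives the lower bound.

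Exponential tightness makes every tilt tight, because $\nu_n^g\le e^{2\beta_n\|g\|}\nu_n$. Conversely, suppose every tilt is tight, and fix $t,\delta>0$. With $\psi_m$ as in (5),
$$\nu_n\{d(\cdot,X_m)>\delta\}\le\exp\big(-\beta_n[2t+V_n(-\psi_m)]\big).$$
By Lemma E, for some $m$ the right side is eventually at most $e^{-3\beta_nt/2}$. Enlarging $X_m$ to deal with finitely many $n$, we get a finite set $F_\delta$ with
$$\nu_n\{d(\cdot,F_\delta)>\delta\}\le\delta e^{-\beta_nt}\qquad\text{for all }n.$$
Let $K$ be the intersection of the sets $\{d(\cdot,F_\delta)\le\delta\}$ over $\delta=2^{-1},2^{-2},\dots$. It is compact, and $\nu_n(X\setminus K)\le e^{-\beta_nt}$ for all $n$. ∎

We end with a question. By Example 2, the perturbations in Theorem 2 cannot be restricted to convex functions. We do not know, even for compact $X$, which closed linear subspaces of $C_b$ are rich enough that the laws of the perturbed minimizers determine the law of every normalized random objective.
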